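# The Price of a Missing Clean Trajectory: Adversarial Online Control with One Actuated Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown stable linear system under adversarial disturbances and adversarial convex costs. Liu and Chen obtain regret $\tilde O(\sqrt T)$ when a clean trajectory of the system is supplied, and $\tilde O(T^{2/3})$ when it must be estimated. We determine what the clean trajectory is worth when the input reaches only one output. We give an algorithm with expected regret $\tilde O(T^{8/13})$, which needs no smoothness, strong convexity or randomness in the disturbance. In particular, it improves on $T^{2/3}$ for all stable single-output systems of fixed order. It exploits a dichotomy: costs that are curved enough to make probing expensive also provide a statistic that identifies the system unusually fast. We prove a matching lower bound as soon as the controller also measures one exogenous signal, such as a set-point.

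## 1. Introduction

In data-driven control, a noise-free and persistently exciting trajectory can stand in for a model [1]. Liu and Chen [2] brought this idea to adversarial online control. Given a clean trajectory, they recover the accumulated disturbance and obtain regret $\tilde O(\sqrt T)$, as one does with a known model [3]. Without one, they estimate it from random inputs and then commit, for regret $\tilde O(T^{2/3})$. Their exponent is the same for state feedback and for any number of outputs.

The exponent $2/3$ goes back to the model-based algorithms of [4, 5]. It has been lowered to $1/2$ for strongly convex smooth costs [6] and for stochastic disturbances [7, 8]. For general convex costs and adversarial disturbances, we know of no published improvement, even for a scalar system.

One output is special, however. To stop the learner from experimenting, the adversary must punish changes of policy. A cost sees earlier inputs only through the output. If the input reaches just one output, this punishment has to use the same signal in which the adversary is hiding the system. This suggests a question.

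*How much regret does the lack of a clean trajectory cause when the input reaches only one output?*

We show that the minimax regret is $T^{8/13}$, up to logarithms. First, we show how to probe the system slowly, at a price governed by the curvature of the cost as a function of the accumulated disturbance. Second, we show that large curvature turns the revealed costs into an accurate estimator. Third, we construct an adversary against which the resulting rate cannot be improved.

The exponent comes from the following balance. Let $\varepsilon$ be the target regret per step and $\mu$ the average curvature. We need $\varepsilon^{-2}$ probes, so each can last $\tau=T\varepsilon^2$ steps and costs $\mu/\tau^2$ per step. This is affordable if $\mu\le T^2\varepsilon^5$. We can also afford $\varepsilon T$ unit pulses, from which the costs extract accuracy $1/(\mu\sqrt{\varepsilon T})$. This suffices if $\mu\ge T^{-1/2}\varepsilon^{-3/2}$. The two ranges meet at $\varepsilon=T^{-5/13}$.

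Several ingredients are borrowed. The rough estimate and the commitment stage follow [2, 5]. Playing in blocks follows [9], and the linear-bandit estimator and its bonus follow [10, 11]. Our use of stable Hessians follows [12]. The lower bound uses the multi-scale random walk of [13]. To our knowledge, the dichotomy and both $T^{8/13}$ bounds are new.

Section 2 states the problem, and Section 3 treats the case of an accurate model. Sections 4 and 5 present and analyze the algorithm. Section 6 gives the lower bound, and Section 7 concludes. Most proofs are in Appendices A–E.

*Notations.* A filter $F=(F_i)_{i\ge0}$ acts by $(Fx)_t=\sum_iF_ix_{t-i}$, and signals vanish for $t\le0$. Products of filters are compositions, and a scalar signal multiplies pointwise. We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or filter, and $y^{(1)}$ for the first coordinate of $y$. Both $a\lesssim b$ and $a=\tilde O(b)$ hide a factor $C(\log T)^C$, where $C$ depends only on the constants of Section 2.1. For signals, $\tilde O$ is meant at each time. We take $T$ large throughout.

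## 2. Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Consider
$$x_{t+1}=Ax_t+Bu_t+w^x_t,\qquad y_t=Cx_t+w^y_t,\qquad x_1=0,$$
with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. At time $t=1,\dots,T$ the learner sees $y_t$ and chooses $u_t$. It then receives the function $c_t$ and pays $c_t(z_t)$, where $z_t=(y_t,u_t)$.

The *accumulated disturbance* $w_t$ is the output under zero input. (It is indexed one step earlier in [2] and called Nature's $y$ in [5].) Thus
$$y=w+Gu,\qquad G_0=0,\quad G_i=CA^{i-1}B. \tag{1}$$
The sequences $(w_t)$ and $(c_t)$ are fixed before play. The learner knows $m$, $p$ and the constants below, but not $G$.

**Assumption 1.** The state dimension is at most $n$, and $|G_i|\le\kappa\rho^i$ with $0<\rho<1$. Only the first row of $G_i$ can be nonzero.

This covers every stable single-output system, with any number of inputs. The other $p-1$ outputs, if present, are measured signals that the input does not influence.

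**Assumption 2.** $|w_t|\le W$.

**Assumption 3.** Each $c_t$ is convex, and its subgradients at $z$ have norm at most $\Lambda\max\{1,|z|\}$.

This is the growth condition of [4, 5], and it is weaker than the gradient bound in [2]. The lower bound uses it to make very large test inputs expensive.

The reference policies are the accumulated disturbance action controllers of [2], in their output-feedback form. Fix $1\le L\le c_0\log T$. Let $\mathbb M$ be the set of filters $M=(M_0,\dots,M_{L-1})$ with $M_i\in\mathbb R^{m\times p}$ and $\|M_i\|\le D$. Policy $M$ produces $z^M=(w+GMw,\,Mw)$.

**Definition 2.1.** The regret is
$$\mathtt{rgt}_T=\sum_{t=1}^Tc_t(z_t)-\min_{M\in\mathbb M}\sum_{t=1}^Tc_t(z_t^M).$$

### 2.2 Non-Parametric Representation

We represent a system by its clean impulse response. Choose $h=O(\log T)$ with $\sum_{i>h}\kappa\rho^i\le T^{-2}$, and put $\ell=2(L+h)$. Truncate every response allowed by Assumption 1 after lag $h$. Let $\mathcal N$ be a $T^{-2}$-net inside this set, and let $\mathcal M$ be a $T^{-2}$-net inside $\mathbb M$. Both can be chosen with logarithm of cardinality $\tilde O(1)$.

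In Sections 3–5, $G$ denotes the point of $\mathcal N$ nearest to the true response. Likewise, $M^*$ is the point of $\mathcal M$ nearest to a best policy, and $z^*=z^{M^*}$. Our inputs will be $\tilde O(1)$ whatever the costs. Hence (1) holds up to $\tilde O(T^{-2})$ in the first coordinate, and we absorb this into other errors without comment.

All played and reference pairs lie in a ball of known radius $1\le R\lesssim1$. We replace $c_t(z)$ by
$$\inf_{z'}\{c_t(z')+\Lambda R|z-z'|\}-c_t(0).$$
On that ball this changes $c_t$ by a constant. So for the upper bound we may assume that $c_t$ is convex, globally $\tilde O(1)$-Lipschitz, and zero at the origin.

## 3. Simplified Setting: Control with a Nearly Clean Response

Suppose we hold $\check G\in\mathcal N$. Let $\check w_t$ be the projection of $(y-\check Gu)_t$ onto the ball of radius $W+1$. Algorithm $\mathcal A_0$ plays $u_t=(M^t\check w)_t$. It updates $M^t\in\mathbb M$ by online gradient descent (OGD), with step $T^{-1/2}$, on the losses
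$$M\mapsto c_t\big((\check w+\check GM\check w,\;M\check w)_t\big).$$
The following guarantee is essentially that of [2, 5].

**Lemma 3.1.** *Let $\vartheta=|\check G-G|$. If $\mathcal A_0$ starts at time $t_0$ after inputs of size $\tilde O(1)$, then on every sample path*
$$\sum_{t\ge t_0}\big(c_t(z_t)-c_t(z_t^*)\big)\lesssim\sqrt T+\vartheta T .$$

*Proof.* We have $\check w=w+\tilde O(\vartheta)$, so the loss of $M$ is $c_t(z_t^M)+\tilde O(\vartheta)$. The iterates move by $\tilde O(T^{-1/2})$ per step. Thus $z_t=z_t^{M^t}+\tilde O(\vartheta+T^{-1/2})$ for $t\ge t_0+h$. The losses are convex and $\tilde O(1)$-Lipschitz, so Lemma A.3(a) finishes the proof. ∎

## 4. Online Control by Probing and Reading the Costs

Set
$$\varepsilon=T^{-5/13},\quad\delta=T^{-4/13},\quad v=T^{-3/13},\quad\gamma=T^{-2/13},\quad\lambda=T^{-8/13},\quad\tau=\lceil1/v\rceil .$$
Also set $\delta_0=\delta\log^{C_0}T$, $\sigma=v\log^{C_1}T$ and $\alpha=\tau\varepsilon\log^{C_2}T$. The constants $C_0,C_1,C_2$ are fixed in Section 5.

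Lemma 3.1 needs accuracy $\varepsilon$, but $T^{8/13}$ random inputs give an estimate $\hat G$ of accuracy only about $\delta$. The algorithm therefore has a middle stage, which controls with $\hat G$ until the costs supply a better estimate. Let $\hat w_t$ be the projection of $(y-\hat Gu)_t$ onto the ball of radius $W+1$, and let
$$\mathcal D=\{G'-\hat G:\ G'\in\mathcal N,\ |G'-\hat G|\le\delta_0\}.$$

### 4.1 Slow Probing

An *expert* is a pair $\pi=(M_\pi,\Delta_\pi)\in\mathcal M\times\mathcal D$, consisting of a policy and a guess of the model error. Time is divided into blocks of length $\tau$. Block $k$ has a distribution $q_k$ on experts, and $\mathbb E_\pi$ denotes the average under it. Suppressing $k$, define
$$\bar M=\mathbb E_\pi M_\pi,\qquad X_\pi=M_\pi-\bar M,\qquad S=\gamma I+\mathbb E_\pi X_\pi X_\pi^\top,$$
$$Q_\pi=M_\pi-M_\pi\Delta_\pi\bar M-\bar M\Delta_\pi X_\pi,\qquad Q=\mathbb E_\pi Q_\pi,\qquad K_\pi=Q_\pi-Q .$$
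In $S$ and in inner products, filters are treated as vectors. The filter $Q_\pi$ corrects $M_\pi$ for the difference between $\hat w$ and $w$. Note that $Q=\bar M+\tilde O(\delta)$ and $K_\pi=X_\pi+\tilde O(\delta)$.

At the start of a block, independently draw a fair bit $a$ and an expert $\pi'\sim q_k$. Write $X=X_{\pi'}$ and $K=K_{\pi'}$. If $t$ is the $j$-th step of the block, put
$$b_t=\frac{\min\{j,\tau+1-j\}}{2\tau+2},\qquad s_t=ab_t,$$
and put $s_t=0$ outside the block. Then $v\lesssim b_t\le1/4$ and $\sum_t1/b_t\lesssim\tau$.

The *pulses* $d_t$ are drawn independently. With probability $\varepsilon$, $d_t$ is uniform on $\{\pm1\}^m$, and otherwise it is zero. Outside the blocks, $d_t=0$. The input is
$$u_t=\big(Q(\hat w+\hat\nu)\big)_t+s_t(K\hat w)_t+\phi_t(\Theta_t)+d_t, \tag{2}$$
where
$$\hat\nu=\hat G(sK\hat w)-s\,\hat GK\hat w,\qquad \phi_t(\Theta)=-s_t^2\,(K\Theta K\hat w)_t .$$
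The signal $\hat\nu$ is the lag of the output behind the ramp. We feed it to the mean controller as if it were a disturbance. The term $\phi_t$ compensates for the echo of the probe through the model error.

The parameter $\Theta_t$ ranges over first-row filters with lags $1,\dots,h$ and norm at most $\delta_0$. Let $g_t$ be the least-norm subgradient of $c_t$ at $z_t$. We update $\Theta_t$ by OGD, with step $\delta/\sqrt T$, on the linear losses
$$\Theta\mapsto\langle g_t,\Xi_t(\Theta)\rangle,\qquad \Xi_t(\Theta)=\Big(\sum_i\hat G_i\phi_{t-i}(\Theta),\ \phi_t(\Theta)\Big). \tag{3}$$
Here $\phi_{t-i}=0$ before the current block.

### 4.2 The Cost as a Function of the Disturbance

For a filter $F$ and a signal $\omega$, let $Z_F(\omega)=(\omega+\hat GF\omega,\ F\omega)$. This is linear in $\omega$ and affine in $F$. Define
$$\Phi_t(\omega)=c_t(Z_Q(\omega)_t),\qquad\bar\Phi_t(\omega)=\mathbb E\,\Phi_t(\omega+\sigma\zeta).$$
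These convex functions depend only on the last $\ell$ values of $\omega$. The vector $\zeta\in\mathbb R^\ell$ is added to the *first coordinates* of those values, and has density proportional to $\exp(-\sqrt{1+|\zeta|^2})$.

The gradient $\nabla\bar\Phi_t$, the Hessian $H_t$, and norms of perturbations of $\omega$ all refer to these $\ell$ coordinates. Every perturbation below lies in the first coordinate.

### 4.3 Algorithm Design

Let $\|X_\pi\|_*=\langle X_\pi,S^{-1}X_\pi\rangle^{1/2}$. After block $k$, expert $\pi$ is charged
$$\hat F_k(\pi)=4(1-a)\sum_tc_t\big(Z_{(Q+Q_\pi)/2}(\hat w)_t\big)+2a\langle X_\pi,S^{-1}X\rangle\sum_t\frac{\bar\Phi_t(\hat w)}{b_t}-\alpha\|X_\pi\|_*, \tag{4}$$
with sums over the block.

**Algorithm 1.**

*Stage 1: Rough estimation.*

1. Let $N=\lceil T^{8/13}\rceil$. Play independent uniform inputs from $\{\pm1\}^m$ for $N+h$ steps.
2. Let $\hat G\in\mathcal N$ be nearest to the first-row filter with coefficients $N^{-1}\sum_{t=h+1}^{h+N}y_t^{(1)}u_{t-i}^\top$, $1\le i\le h$.
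3. Take $q_1$ uniform and $\Theta=0$. Play $u=\bar M\hat w$ for $\tau$ steps, with $\bar M$ computed from $q_1$.

*Stage 2: Probing.* For $k=1,2,\dots$, until time runs out:

4. Play (2) during block $k$, updating $\Theta_t$ by (3).
5. Set $q_{k+1}(\pi)\propto q_k(\pi)\exp(-\lambda\hat F_k(\pi))$.
6. If the sum of $\operatorname{tr}H_t(\hat w)$ over Stage 2 has reached $T^{14/13}$, go to Stage 3.

*Stage 3: Commitment.*

7. Let $\mathcal T$ be the steps of Stage 2 other than the first $2\ell$ of each block. Compute
$$\check\Delta\in\arg\min_{\Delta'\in\mathcal D}\sum_{t\in\mathcal T}\bar\Phi_t(\hat w-\Delta'd). \tag{5}$$
8. Run $\mathcal A_0$ with $\check G=\hat G+\check\Delta$.

Equation (5) is a regression on the pulses in which the adversary's own costs serve as the loss function.

## 5. Theoretical Analysis

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses inputs of size $\tilde O(1)$ along a single trajectory, and*
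$$\mathbb E\,\mathtt{rgt}_T\le\tilde O(T^{8/13}).$$

We first express the closed loop through the maps $Z_F$. We then show that (5) has accuracy $\varepsilon$ whenever Stage 3 is reached. Finally, we bound the regret of Stage 2 in terms of the curvature, which Step 6 keeps in check.

### 5.1 Representation of the Closed Loop

The projections keep all inputs, and hence all costs, of size $\tilde O(1)$. Put $\Delta=G-\hat G$.

**Lemma 5.1.** *For large enough $C_0$, we have $|\Delta|\le\delta_0$ with probability at least $1-1/T$.*

We condition on a Stage 1 outcome with this property. Then $\hat w=w+\Delta u=w+\tilde O(\delta)$, since the projection is inactive. Moreover, $\pi^*=(M^*,\Delta)$ is an expert.

Using the filters of the current block at all times, define
$$\tilde w=w+\Delta\bar Mw,\qquad f=s\,\Delta Xw,\qquad\nu=f+\hat G(sK\tilde w)-s\,\hat GK\tilde w,$$
$$\bar z=Z_Q(\tilde w),\qquad\bar z^\pi=Z_{(Q+Q_\pi)/2}(\tilde w),$$
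$$z^\circ=\tfrac12Z_Q(\tilde w+2\nu)+2s\,\bar z^{\pi'}+(\tfrac12-2s)\,\bar z . \tag{6}$$
The signal $\tilde w$ and the functions $\Phi_t$ are determined before the block begins. The signal $\nu$ has mean zero over $\pi'$. It is $\tilde O(v)$ with a constant independent of $\sigma$, so we fix $C_1$ such that $|2\nu|\le\sigma$ on every window of length $\ell$.

Let $P_t$ count the nonzero pulses in $[t-4\ell,t]$. Then $\mathbb EP_t\lesssim\varepsilon$.

**Lemma 5.2.** *In each block the following hold.*

*(a) $\hat w=\tilde w+f+\Delta d+\tilde O(\delta v)$. This also holds on the preceding $3\ell$ steps.*

*(b) $z_t=z_t^\circ+\Xi_t(\Theta_t-\Delta)+\tilde O(\delta v+P_t)$, with a further error $\tilde O(v)$ in the first $h$ steps.*

*(c) $\bar z^{\pi^*}=\frac12z^*+\frac12Z_Q(\tilde w-\Delta X_{\pi^*}w)+\tilde O(\delta^2)$.*

Let $\mu_t=\operatorname{tr}H_t(\tilde w)$. Since $|\hat w-\tilde w|\le\sigma$ on each window, Lemma A.1(a) gives $\mu_t\le3\operatorname{tr}H_t(\hat w)$. It also shows that one block adds only $\tilde O(\tau/v)$ to the sum in Step 6. Therefore
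$$\sum_{t\in\text{Stage 2}}\mu_t\lesssim T^{14/13}. \tag{7}$$

### 5.2 Estimation Error

**Lemma 5.3.** *Let $\mathcal E$ be the event that Stage 3 is reached. Then $\mathbb E[\,|\check\Delta-\Delta|\,\mathbf 1_{\mathcal E}]\lesssim\varepsilon$.*

**Remark 5.1.** This is where one actuated output matters. A nonzero scalar filter maps white pulses to a signal with nonsingular covariance on every window. Curvature in any direction therefore detects every model error. With two actuated outputs, the curvature can lie in one output and the model error in the other.

### 5.3 Regret Decomposition and Final Result

Define $\beta_k$ and the block loss $F_k$ by
$$\langle\beta_k,X'\rangle=\sum_t\langle\nabla\bar\Phi_t(\tilde w),\Delta X'w\rangle,\qquad F_k(\pi)=2\sum_tc_t(\bar z_t^\pi)+\langle\beta_k,X_\pi\rangle,$$
where $X'$ ranges over filters of length $L$. We have $|\beta_k|\lesssim\tau\delta$, with a constant independent of $\alpha$. Since $\delta\sqrt\gamma=\varepsilon$, we can fix $C_2$ so that $\alpha\ge\sqrt\gamma|\beta_k|$.

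The regret against $M^*$ over the complete blocks of Stage 2 is $R_1+R_2+R_3$, where
$$R_1=\sum_t\big(c_t(z_t)-c_t(z_t^\circ)\big),\qquad R_3=\sum_k\big(\mathbb E_\pi F_k(\pi)-F_k(\pi^*)\big),$$
$$R_2=\sum_t\big(c_t(z_t^\circ)-c_t(z_t^*)\big)-R_3 .$$

**Lemma 5.4.** *$\mathbb ER_i\lesssim T^{8/13}$ for $i=1,2,3$.*

*Proof of Theorem 1.* The exceptional event of Lemma 5.1 contributes $\tilde O(1)$. Stage 1 and a possible incomplete block contribute $\tilde O(N+\tau)$. Lemma 5.4 covers the rest of Stage 2. By Lemmas 3.1 and 5.3, Stage 3 contributes $\tilde O(\sqrt T+\varepsilon T)$ in expectation. Each term is $\tilde O(T^{8/13})$. ∎

## 6. A Matching Lower Bound

**Theorem 2.** *Let $n,p\ge2$, $m\ge1$, $\kappa\rho^2\ge1$, $W\ge2$, $D\ge1$ and $\Lambda\ge5$. For all large $T$ and every randomized learner, some instance satisfying Assumptions 1–3 has*
$$\mathbb E\,\mathtt{rgt}_T\ge\frac{T^{8/13}}{5\log^2T}.$$

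Thus the minimax regret of this class is $T^{8/13}$, up to logarithmic factors.

The instance uses one input and two outputs, and ignores any others. Put
$$\varepsilon_1=T^{-5/13}/\log^2T,\qquad\eta=T^{-1/13},\qquad\varsigma=1/(2\log_2T),\qquad J=\lfloor T/2\rfloor .$$
For an unknown sign $\chi$, the system is the two-step shift register
$$y_t^{(1)}=u_{t-2}+\chi\varepsilon_1u_{t-1}+w_t^{(1)} .$$
The second output is $1$ at odd times and $0$ at even times.

Let $N_j,N_j',N_j''$ be independent standard Gaussians. Let $\varrho(j)$ be $j$ minus the largest power of two dividing $j$. The multi-scale random walk [13] is given by $Y_0=0$ and $Y_j=Y_{\varrho(j)}+\varsigma N_j''$. For $j\le J$, set
$$w_{2j-1}^{(1)}=\operatorname{clip}(\eta N_j),\qquad w_{2j}^{(1)}=\operatorname{clip}(Y_j),\qquad o_j=w^{(1)}_{2j-1}+\eta N_j',$$
where clipping is to $[-1,1]$. The costs are
$$c_{2j-1}(y,u)=|y^{(1)}-u-o_j|+(|u|-1)_++(|u|-1)_+^2,$$
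$$c_{2j}(y,u)=y^{(1)}+2|u|+u^2 .$$
If $T$ is odd, the last cost and the last value of $w^{(1)}$ are zero.

Odd times charge for movement, with curvature about $1/\eta$, while even times hide $\chi$. A smaller $\eta$ would make movement dearer, but would let pulses read $\chi$ from the odd outputs. Appendix E proves the theorem.

**Remark 6.1.** Theorem 1 does need its restriction on the rows of $G$. Add a second actuated output $y_t^{(3)}=u_{t-2}$, replace $|y^{(1)}-u-o_j|$ by $|y^{(3)}-u|$, and take $\eta=\varsigma$. This is essentially the switching-cost game of [13]. Appendix E then applies with $\psi(x)=|x|$, and the divergence is $O(\varepsilon_1^3T\log^3T)$. One may therefore take $\varepsilon_1=T^{-1/3}/\log^2T$.

## 7. Conclusions

When the input reaches one output, the lack of a clean trajectory raises the regret from $\sqrt T$ to $T^{8/13}$, rather than to $T^{2/3}$. The gain comes from treating the revealed costs as data about the system.

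The results have three limitations. The lower bound uses an exogenous measurement, so for $p=1$ we prove the upper bound but not its optimality. The power of $\log T$ in Theorem 1 grows with $n$. Finally, Algorithm 1 maintains $\exp(O(\log^2T))$ experts, and we do not give a polynomial-time implementation.

## References

1. J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 2005.
2. Z. Liu, Y. Chen. Data-driven adversarial online control for unknown linear systems. arXiv:2308.08138.
3. N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
4. E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT, 2020.
5. M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT, 2020.
6. M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
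7. O. Plevrakis, E. Hazan. Geometric exploration for online control. NeurIPS, 2020.
8. A. Cassel, A. Cohen, T. Koren. Rate-optimal online convex optimization in adaptive linear control. NeurIPS, 2022.
9. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
10. V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS, 2007.
11. P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, A. Tewari. High-probability regret bounds for bandit online linear optimization. COLT, 2008.
12. F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
13. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
14. E. Hazan. *Introduction to Online Convex Optimization*, 2nd ed. MIT Press, 2022.

## Appendix A. Technical Lemmas

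**Lemma A.1.** *Let $\Phi:\mathbb R^\ell\to\mathbb R$ be convex and $\Lambda'$-Lipschitz. Let $\bar\Phi$ be its smoothing from Section 4.2, with $\sigma\le1$, and let $H$ be the Hessian of $\bar\Phi$. For all $\omega$ and $|e|\le\sigma$:*

*(a) $0\preceq H(\omega+e)\preceq3H(\omega)$ and $\operatorname{tr}H(\omega)\le\Lambda'/\sigma$.*

*(b) $\frac16e^\top H(\omega)e\le\bar\Phi(\omega+e)-\bar\Phi(\omega)-\langle\nabla\bar\Phi(\omega),e\rangle\le2e^\top H(\omega)e$.*

*(c) $0\le\bar\Phi(\omega)-\Phi(\omega)\le4(\ell+\log T)\sigma^2\operatorname{tr}H(\omega)+24\Lambda'/T$.*

*Proof.* Write $r=\sqrt{1+|\zeta|^2}$. A second difference of $\bar\Phi$ at $\omega$ is the integral of the nonnegative second differences of $\Phi$ against the smoothing density centered at $\omega$. Since $r$ is 1-Lipschitz in $\zeta$, moving the center by $e$ changes this density by a factor of at most $\exp(1)<3$. This gives the first claim of (a), and Taylor's formula gives (b).

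Differentiating the density in $\nabla\bar\Phi(\omega)=\mathbb E\nabla\Phi(\omega+\sigma\zeta)$ gives
$$\sigma\operatorname{tr}H(\omega)=\mathbb E\langle\nabla\Phi(\omega+\sigma\zeta),\zeta/r\rangle\le\Lambda' .$$

The lower bound in (c) is Jensen's inequality. For the upper bound, take a subgradient $g$ of $\Phi$ at $\omega$ and put $V=\langle\nabla\Phi(\omega+\sigma\zeta)-g,\zeta\rangle$. Then $0\le V\le2\Lambda'r$. By symmetry, $\mathbb E[V/r]=\sigma\operatorname{tr}H(\omega)$. By convexity, for any $r_0>0$,
$$\bar\Phi(\omega)-\Phi(\omega)\le\sigma\mathbb EV\le r_0\sigma^2\operatorname{tr}H(\omega)+2\Lambda'\,\mathbb E[r\mathbf 1_{r>r_0}].$$
Since $|\zeta|\le r\le|\zeta|+1$, rescaling the integral gives $\mathbb E\exp(r/2)\le3\cdot2^\ell$. Using $r\le4\exp(r/4)$, we get $\mathbb E[r\mathbf 1_{r>r_0}]\le12\cdot2^\ell\exp(-r_0/4)$. Take $r_0=4(\ell+\log T)$. ∎

**Lemma A.2.** *Let $\Gamma$ be a difference of two elements of $\mathcal N$, with $|\Gamma|\ge1/T$. Every scalar filter $x$ of length $\ell$ satisfies $|x|\,|\Gamma|\lesssim|x\Gamma|$.*

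*Proof.* Identify filters with power series in $z$, so that $|\cdot|$ is the $L^2$ norm on the unit circle. If a polynomial $b$ has degree less than $j$, then for every $z_0\in\mathbb C$,
$$|(z-z_0)b|\ge\frac{1+|z_0|}{2j}|b|. \tag{8}$$
For $|z_0|\ge1$, recover $b$ by multiplying $(z-z_0)b$ by $-\sum_{i<j}z_0^{-i-1}z^i$ and truncating. For $|z_0|<1$, reverse the coefficients and invert $1-z_0z$ in the same way.

Each entry of an untruncated admissible response is a ratio of polynomials of degree at most $n$, with no pole in $|z|<1/\rho$. An entry of a difference is therefore $P/P'$, with degrees at most $2n$ and $(1-\rho)^{2n}\le|P'(z)|\le4^n$ on the circle. Applying (8) to each linear factor of $P$ gives
$$|xP|\ge(2\ell+4n)^{-2n}|x|\max_{|z|=1}|P(z)|,$$
and hence
$$|xP/P'|\ge\Big(\frac{1-\rho}{4\ell+8n}\Big)^{2n}|x|\,|P/P'| .$$
Sum the squares over the $m$ entries. Truncation changes $|\Gamma|$ by at most $2T^{-2}$ and $|x\Gamma|$ by at most $2T^{-2}|x|$. Both changes are negligible because $|\Gamma|\ge1/T$. ∎

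**Lemma A.3** (standard; see [14]). *The following hold for arbitrary loss sequences.*

*(a) Consider OGD with step $\eta_0$ on a convex set of diameter $R'$, for at most $T$ convex losses with subgradients bounded by $\Lambda'$. Its regret is at most $R'^2/(2\eta_0)+\eta_0\Lambda'^2T/2$.*

*(b) If $|\lambda\hat F_k|\le1$, exponential weights started uniformly on a finite set $\Pi$ satisfy, for every $\pi^*\in\Pi$,*
$$\sum_k\big(\mathbb E_\pi\hat F_k(\pi)-\hat F_k(\pi^*)\big)\le\frac{\log|\Pi|}\lambda+\lambda\sum_k\mathbb E_\pi\hat F_k(\pi)^2 .$$

## Appendix B. Proofs for Section 5.1

### B.1 Proof of Lemma 5.1

The empirical coefficient at lag $i$ differs from the first row of $G_i$ by the first row of
$$\frac1N\sum_tw_tu_{t-i}^\top+\sum_jG_j\,\frac1N\sum_t\big(u_{t-j}u_{t-i}^\top-\mathbf 1_{i=j}I\big).$$
Each entry of each sum over $t$ is a martingale with bounded increments. Azuma's inequality and a union bound make the error $\tilde O(N^{-1/2})=\tilde O(\delta)$ with probability $1-1/T$. Passing to the nearest point of $\mathcal N$ at most doubles it. ∎

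### B.2 Proof of Lemma 5.2

We repeatedly use the fact that $s$ changes by $O(v)$ per step. For a filter $F$ of length $\tilde O(1)$, this gives
$$F(sx)=s\,Fx+\tilde O\big(v\,|F|\sup_t|x_t|\big). \tag{9}$$

(a) From (4),
$$|\lambda\hat F_k|\lesssim\lambda\tau/\gamma\lesssim v. \tag{10}$$
Thus $\bar M$ changes by $\tilde O(v)$ between blocks. By (2) and $\hat w=w+\tilde O(\delta)$,
$$u=\bar Mw+sXw+d+\tilde O(v) \tag{11}$$
within the block. The previous ramp is $\tilde O(v)$ on its last $4\ell$ steps, so (11) also holds on those steps. For the first block, Step 3 ensures this. Substituting (11) into $\hat w=w+\Delta u$ and using (9) proves (a).

(b) Put $u^\circ=Q(\tilde w+\nu)+sK\tilde w$. By (9), $\hat\nu=\nu-f+\tilde O(\delta v)$. By (a), the following hold within the block, up to $\tilde O(\delta v)$ and terms linear in recent pulses:
$$Q(\hat w+\hat\nu)=Q(\tilde w+\nu),$$
$$sK\hat w=sK\tilde w+s^2K\Delta Xw,\qquad\phi(\Delta)=-s^2K\Delta Xw .$$
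With the same errors, therefore, $u_t=u_t^\circ+\phi_t(\Theta_t-\Delta)$. On the $h$ steps before the block, (11) gives $u=u^\circ+d+\tilde O(v)$.

Next, $u^\circ=\bar Mw+sXw+\tilde O(v)$, so $w+\Delta u^\circ=\tilde w+f+\tilde O(\delta v)$. Adding $\hat Gu^\circ$ and using the definition of $\nu$ gives
$$w+Gu^\circ=(\tilde w+\nu)+\hat GQ(\tilde w+\nu)+s\,\hat GK\tilde w+\tilde O(\delta v).$$
Expanding (6) now shows that $(w+Gu^\circ,u^\circ)=z^\circ+\tilde O(\delta v)$.

Finally, the correction contributes $\sum_iG_i\phi_{t-i}(\Theta_{t-i}-\Delta)$ to $y_t$. Replacing $G$ by $\hat G$ changes this by $\tilde O(\delta^2)$. Replacing $\Theta_{t-i}$ by $\Theta_t$ changes it by $\tilde O(\delta/\sqrt T)$. Both are $\tilde O(\delta v)$. All pulses involved lie in $[t-4\ell,t]$, which proves (b).

(c) Let $f_*=\Delta X_{\pi^*}w$. The definition of $Q_{\pi^*}$ gives
$$Q_{\pi^*}\tilde w=M^*w-\bar Mf_*+\tilde O(\delta^2).$$
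Also $Qf_*=\bar Mf_*+\tilde O(\delta^2)$ and $\tilde w+f_*=w+\Delta M^*w$. Hence
$$Z_{Q_{\pi^*}}(\tilde w)+Z_Q(f_*)=z^*+\tilde O(\delta^2).$$
Add $Z_Q(\tilde w-f_*)$ to both sides and divide by two. ∎

## Appendix C. Proof of Lemma 5.3

In each block put $\omega=\tilde w+f$ and $\omega'=\hat w-\Delta d$. Lemma 5.2(a) gives $\omega'=\omega+\tilde O(\delta v)$.

For a first-row filter $\Gamma$, write the last $\ell$ values of $(\Gamma d)^{(1)}$ at time $t$ as $\mathsf D_t\Gamma$. Here $\mathsf D_t$ is a block Hankel matrix of pulses. For $t\in\mathcal T$ these pulses lie in the current block. They are therefore independent of $\omega$ and $\bar\Phi_t$, given that the block is played.

On $\mathcal E$, take $\Gamma=\Delta-\check\Delta$. Then $|\Gamma|\lesssim\delta$ and $|\mathsf D_t\Gamma|\le\sigma$. Optimality in (5) and Lemma A.1(a,b) give
$$0\ge\sum_{t\in\mathcal T}\big(\bar\Phi_t(\omega'+\mathsf D_t\Gamma)-\bar\Phi_t(\omega')\big)\ge\sum_{t\in\mathcal T}\Big(\langle\nabla\bar\Phi_t(\omega'),\mathsf D_t\Gamma\rangle+\tfrac1{18}\Gamma^\top\mathsf D_t^\top H_t(\omega)\mathsf D_t\Gamma\Big).$$
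Since $\|H_t\|\lesssim1/v$, replacing $\omega'$ by $\omega$ in the gradient changes the $t$-th term by $\tilde O(\delta P_t|\Gamma|)$.

Let $\mathsf I_t$ be the expectation of $\mathsf D_t^\top H_t(\omega)\mathsf D_t$ over the pulses of the current block. Put
$$\mathsf N_1=\sum_{t\in\mathcal T}\mathsf D_t^\top\nabla\bar\Phi_t(\omega),\qquad\mathsf N_2=\sum_{t\in\mathcal T}\big(\mathsf D_t^\top H_t(\omega)\mathsf D_t-\mathsf I_t\big).$$
These sums are defined whether or not $\mathcal E$ occurs. On $\mathcal E$ we obtain
$$\sum_{t\in\mathcal T}\Gamma^\top\mathsf I_t\Gamma\lesssim|\Gamma|\Big(|\mathsf N_1|+\delta|\mathsf N_2|+\delta\sum_tP_t\Big). \tag{12}$$

*The left side of (12).* For fixed $\Gamma$ and $x\in\mathbb R^\ell$, the variance of $\langle x,\mathsf D_t\Gamma\rangle$ is $\varepsilon|x\Gamma|^2$. Lemma A.2 thus bounds the smallest eigenvalue of the covariance of $\mathsf D_t\Gamma$, and yields
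$$\varepsilon|\Gamma|^2\operatorname{tr}H_t(\omega)\lesssim\Gamma^\top\mathsf I_t\Gamma .$$
This holds simultaneously for all differences of elements of $\mathcal N$ with $|\Gamma|\ge1/T$. It therefore applies to our random $\Gamma$ whenever $|\Gamma|\ge1/T$.

There are at most $Tv$ blocks, so the steps omitted from $\mathcal T$ carry total trace $\tilde O(Tv/\sigma)=\tilde O(T)$. On $\mathcal E$, Step 6 and Lemma A.1(a) give
$$\sum_{t\in\mathcal T}\operatorname{tr}H_t(\omega)\ge\tfrac13\big(T^{14/13}-\tilde O(T)\big)\ge\tfrac14T^{14/13}.$$

*The right side of (12).* Each summand of $\mathsf N_1$ and $\mathsf N_2$ is centered, conditionally on earlier blocks and on $(a,\pi')$. Whether a block is played depends only on earlier blocks. Hence summands in different blocks, or more than $2\ell$ steps apart, are uncorrelated.

The matrix $\mathsf D_t$ is $\tilde O(1)$ and is nonzero with probability $\tilde O(\varepsilon)$. The second moments of the summands are therefore $\tilde O(\varepsilon)$ and $\tilde O(\varepsilon/v^2)$, respectively. It follows that
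$$\mathbb E\Big(|\mathsf N_1|+\delta|\mathsf N_2|+\delta\sum_tP_t\Big)\lesssim(1+\delta/v)\sqrt{\varepsilon T}+\delta\varepsilon T\lesssim T^{4/13}.$$

Combining the two sides,
$$\mathbb E[\,|\Gamma|\mathbf 1_{\mathcal E}]\lesssim\frac1T+\frac{T^{4/13}}{\varepsilon T^{14/13}}\lesssim\varepsilon .\qquad∎$$

## Appendix D. Proof of Lemma 5.4

Let $\mathbb E_k$ denote expectation given the history before block $k$. That history determines whether the block is played, so bounds under $\mathbb E_k$ can be summed over the blocks played.

### D.1 The term $R_1$

By convexity, $c_t(z_t)-c_t(z_t^\circ)\le\langle g_t,z_t-z_t^\circ\rangle$. Lemma A.3(a) gives
$$\sum_t\langle g_t,\Xi_t(\Theta_t-\Delta)\rangle\lesssim\delta\sqrt T .$$
Lemma 5.2(b) then yields
$$\mathbb ER_1\lesssim\delta\sqrt T+T(\delta v+\varepsilon)+Tv^2\lesssim T^{8/13}.$$

### D.2 The term $R_2$

Put $\bar c_t=\mathbb E_\pi c_t(\bar z_t^\pi)$. Since $\mathbb E_\pi\bar z^\pi=\bar z$, Jensen's inequality gives $\Phi_t(\tilde w)=c_t(\bar z_t)\le\bar c_t$. Equation (6) is a convex combination, so
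$$\mathbb E_kc_t(z_t^\circ)\le\tfrac12\mathbb E_k\Phi_t(\tilde w+2\nu)+\tfrac12\bar c_t .$$
With $f_*=\Delta X_{\pi^*}w$, Lemma 5.2(c) gives
$$-c_t(z_t^*)\le-2c_t(\bar z_t^{\pi^*})+\Phi_t(\tilde w-f_*)+\tilde O(\delta^2).$$
For $|e|\le\sigma$, Lemma A.1(b,c) gives
$$\Phi_t(\tilde w+e)\le\bar\Phi_t(\tilde w+e)\le\bar c_t+\langle\nabla\bar\Phi_t(\tilde w),e\rangle+\tilde O(v^2\mu_t+1/T).$$
Apply this with $e=2\nu$, which has conditional mean zero, and with $e=-f_*$. Then
$$\mathbb E_kc_t(z_t^\circ)-c_t(z_t^*)\le2\bar c_t-2c_t(\bar z_t^{\pi^*})-\langle\nabla\bar\Phi_t(\tilde w),f_*\rangle+\tilde O(v^2\mu_t+\delta^2).$$
Because $\mathbb E_\pi X_\pi=0$, the first three terms sum over the block to $\mathbb E_\pi F_k(\pi)-F_k(\pi^*)$. By (7),
$$\mathbb ER_2\lesssim v^2T^{14/13}+\delta^2T\lesssim T^{8/13}.$$

### D.3 The term $R_3$

We first compute the bias of (4). If $a=0$, Lemma 5.2(a) gives, uniformly in $\pi$,
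$$c_t\big(Z_{(Q+Q_\pi)/2}(\hat w)_t\big)=c_t(\bar z_t^\pi)+\tilde O(\delta v+\delta P_t).$$
If $a=1$, then on the window ending at $t$ we have $f=b_t\Delta Xw+\tilde O(\delta v)$. Lemmas 5.2(a) and A.1(b) give
$$\bar\Phi_t(\hat w)=\bar\Phi_t(\tilde w)+b_t\langle\nabla\bar\Phi_t(\tilde w),\Delta Xw\rangle+\tilde O(b_t^2\delta^2\mu_t+\delta v+\delta P_t).$$
Now $\mathbb E_kX=0$, $\mathbb E_kXX^\top=S-\gamma I$ and $|\langle X_\pi,S^{-1}X\rangle|\lesssim1/\gamma$. Hence
$$\mathbb E_k\hat F_k(\pi)=F_k(\pi)-\gamma\langle X_\pi,S^{-1}\beta_k\rangle-\alpha\|X_\pi\|_*+\tilde O(\mathrm{err}_k),$$
where
$$\mathrm{err}_k=\frac1\gamma\sum_t\Big(\delta^2\mu_t+\frac{\delta v+\delta\,\mathbb E_kP_t}{b_t}\Big).$$
By (7) and $\sum_t1/b_t\lesssim\tau$,
$$\mathbb E\sum_k\mathrm{err}_k\lesssim\gamma^{-1}\big(\delta^2T^{14/13}+\delta vT+\delta\varepsilon T\big)\lesssim T^{8/13}.$$

Cauchy–Schwarz and the choice of $\alpha$ give
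$$|\gamma\langle X_\pi,S^{-1}\beta_k\rangle|\le\sqrt\gamma|\beta_k|\,\|X_\pi\|_*\le\alpha\|X_\pi\|_* .$$
Also $\mathbb E_\pi\|X_\pi\|_*^2\le Lmp$. Consequently
$$F_k(\pi^*)\ge\mathbb E_k\hat F_k(\pi^*)-\tilde O(\mathrm{err}_k),\qquad\mathbb E_\pi F_k(\pi)\le\mathbb E_k\mathbb E_\pi\hat F_k(\pi)+\tilde O(\alpha+\mathrm{err}_k).$$

For the variance,
$$\mathbb E_k\mathbb E_\pi\langle X_\pi,S^{-1}X\rangle^2=\operatorname{tr}\big((I-\gamma S^{-1})^2\big)\le Lmp,$$
so $\mathbb E_k\mathbb E_\pi\hat F_k(\pi)^2\lesssim\tau^2$. Lemma A.3(b) applies by (10). With at most $T/\tau$ blocks, it gives
$$\mathbb ER_3\lesssim\frac1\lambda+\lambda T\tau+\frac{\alpha T}\tau+T^{8/13}\lesssim T^{8/13}.\qquad∎$$

## Appendix E. Proof of Theorem 2

Write $\theta_j=u_{2j-1}$ and $\xi_j=u_{2j}$, with $\theta_0=\xi_0=0$. Put $\bar\theta_j=\operatorname{clip}(\theta_j)$ and $x_j=\bar\theta_j-\bar\theta_{j-1}$. In this appendix, $O(\cdot)$ hides only absolute constants.

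*Step 1: regret.* Let $\psi(x)=\mathbb E|x-\eta N_1'|-\mathbb E|\eta N_1'|$. This function is even, and $\psi'(x)=\mathbb P(|N_1'|\le x/\eta)$ for $x\ge0$. Hence it is 1-Lipschitz, increasing in $|x|$, and at least a constant times $\min\{x^2/\eta,|x|\}$. Define
$$U=\sum_{j\le J}\big(\psi(x_j)+\xi_j^2+(\theta_j-\bar\theta_j)^2\big).$$

The variable $N_j'$ is independent of the inputs up to time $2j-1$. After subtracting $\mathbb E|\eta N_j'|$, the conditional mean of the first term of $c_{2j-1}$ is therefore
$$\psi(\theta_{j-1}+\chi\varepsilon_1\xi_{j-1}-\theta_j)\ge\psi(x_j)-\varepsilon_1|\xi_{j-1}| .$$
At even times,
$$y_{2j}^{(1)}-w_{2j}^{(1)}\ge\chi\varepsilon_1\bar\theta_j-|\xi_{j-1}|-\varepsilon_1|\theta_j-\bar\theta_j| .$$
The penalties $2|u|$ and $(|u|-1)_+$ cover the subtracted absolute values. The reference policy $u_t=-\chi w_t^{(2)}$ pays $\psi(1)-\varepsilon_1J$ after the same baseline terms are removed. Averaging over the instance as well as the learner,
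$$\mathbb E\,\mathtt{rgt}_T\ge\mathbb E\Big[U+\varepsilon_1\sum_j(1+\chi\bar\theta_j)\Big]-1 . \tag{13}$$
The bracket is nonnegative.

*Step 2: information.* For now, remove the clipping from the disturbances, and suppose the learner always has $U\le\varepsilon_1T$. Let $\mathbb P_\pm$ be the laws of its observations and random seed when $\chi=\pm1$.

Given the history through time $2j-2$, the pair $(y^{(1)}_{2j-1}-\theta_{j-1},o_j)$ equals
$$(\chi\varepsilon_1\xi_{j-1}+\eta N_j,\ \eta N_j+\eta N_j').$$
Next, put $O_0=0$ and $O_j=y_{2j}^{(1)}-\xi_{j-1}$. Given the history through time $2j-1$, $O_j$ is Gaussian with variance $\varsigma^2$ and mean $O_{\varrho(j)}+\chi\varepsilon_1(\theta_j-\theta_{\varrho(j)})$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\mathbb E_+\sum_j\Big(\frac{4\varepsilon_1^2\xi_{j-1}^2}{\eta^2}+\frac{2\varepsilon_1^2(\theta_j-\theta_{\varrho(j)})^2}{\varsigma^2}\Big).$$

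By [13, Lemma 2], each index lies in at most $\log_2T$ intervals $(\varrho(j),j]$, and each $Y_j$ is a sum of at most $\log_2T$ increments. In particular, each index equals $\varrho(j)$ for at most $\log_2T$ values of $j$. Since
$$(\bar\theta_j-\bar\theta_{\varrho(j)})^2\le2\sum_{\varrho(j)<i\le j}|x_i|,$$
we obtain
$$\sum_j(\theta_j-\theta_{\varrho(j)})^2=O\Big(\big(U+\sum_j|x_j|\big)\log T\Big).$$
Splitting at $|x_j|=\eta$ and using Cauchy–Schwarz gives $\sum_j|x_j|=O(U+\sqrt{\eta TU})$. As $\varepsilon_1\le\eta$,
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=O\big(\varepsilon_1^3T\eta^{-2}+\varepsilon_1^{5/2}\eta^{1/2}T\log^3T\big)=O(\log^{-2}T).$$

*Step 3: an arbitrary learner.* Consider the disjoint events
$$\mathcal E_\chi=\Big\{U\le\varepsilon_1T,\ \chi\sum_j\bar\theta_j<0\Big\},\qquad\chi=\pm1 .$$
Modify the learner at the first input that would push the running value of $U$ above $\varepsilon_1T$. From that input on, let it play $\xi_j=0$ and $\theta_j=\bar\theta_{j-1}$. Step 2 applies to the modified learner, and its run determines whether $\mathcal E_\chi$ occurs for the original one. Pinsker's inequality gives
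$$\mathbb P_+(\mathcal E_+)+\mathbb P_-(\mathcal E_-)\le1+o(1).$$

Each $Y_j$ has variance at most $1/(4\log_2T)$, so a union bound shows that clipping changes some disturbance with probability $o(1)$. Hence, for one sign $\chi$, the event $\mathcal E_\chi$ fails with probability at least $1/2-o(1)$ in the clipped instance. When it fails, the bracket in (13) is at least $\varepsilon_1J$. Thus
$$\mathbb E\,\mathtt{rgt}_T\ge(1/4-o(1))\,\varepsilon_1T .$$
Every realization of the disturbances and costs satisfies Assumptions 1–3, so some fixed realization gives the stated bound. ∎
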